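# Penalized Maximum Likelihood for Mixtures of von Mises–Fisher Distributions Is Consistent Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of von Mises–Fisher distributions are often fitted to unit vectors whose dimension $d$ is as large as the sample size $n$. Their likelihood is unbounded, and Ng (2020) proved that a penalized maximum likelihood estimator is strongly consistent when $d$ and the true mixture are fixed. We prove strong consistency under a weaker condition on the penalty, with no restriction on the growth of $d$ and no separation between components. For Ng's linear penalty, at most $p$ components and true concentrations $O(d)$, the Wasserstein error is $O((\log n/n)^{1/(4p-2)})$ uniformly in $d$. It improves to $O((\log n/n)^{1/2})$ when $d\ge n$. Both rates are minimax up to the logarithm. We also determine exactly which linear penalties give consistency, and the answer does not depend on the dimension.

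## 1 Introduction

Finite mixtures of von Mises–Fisher (vMF) distributions are a standard model for clustering on the unit sphere. Their best known applications are to normalized documents and gene expression profiles (Banerjee et al., 2005), where the dimension $d$ is in the hundreds or thousands and may exceed the sample size $n$.

As with normal mixtures, one component can collapse onto an observation and drive the likelihood to infinity. Penalization restores consistency for normal and other location-scale mixtures (Ciuperca et al., 2003; Chen et al., 2008; Chen and Tan, 2009; Tanaka, 2009). Chen et al. (2007) treated the circle, and Ng (2020) treated spheres of any fixed dimension. These theorems hold the dimension and the true mixture fixed.

Rates that are uniform over the true mixture are known for other kernels. With $p$ components, Heinrich and Kahn (2018) and Wu and Yang (2020) obtained the Wasserstein rate $n^{-1/(4p-2)}$ in one dimension. Doss et al. (2023) found the minimax rate for high-dimensional normal location mixtures with known variance and bounded means, using a moment estimator. For vMF mixtures, Zhang et al. (2026) give finite-sample bounds for a well-initialized local solution, assuming a common concentration, separated clusters and auxiliary data.

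We show that the estimator studied by Ng (2020) is consistent however fast $d$ grows. The true mixture may change with $n$ and may have fewer than $p$ components, and the penalty may depend on the data. We also prove a finite-sample bound that is sharp, over penalties of a given size, for every $n$ and $d$.

Two obstacles have to be overcome. First, the usual route passes through a Hellinger bound of order $\sqrt{d/n}$, which is vacuous for $d\ge n$. We instead read the E-step probabilities as a transport plan between true and fitted components, and bound its cost by the likelihood. Second, the identity $\Delta_\eta e^{\eta^Tx}=e^{\eta^Tx}$ on the sphere violates the strong identifiability on which standard inverse inequalities rest. We prove a substitute whose constants do not depend on $d$.

Section 2 fixes notation and Section 3 quantifies the degeneracy of the likelihood. Section 4 contains the results and Section 5 discusses their limits. All proofs are in the Appendix.

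## 2 Background

Throughout, $d\ge2$, $p\ge2$ and $n\ge3$. Densities are taken with respect to the uniform probability measure $\omega$ on $\mathbb S^{d-1}$. For a mean direction $\mu$ and a concentration $\kappa\ge0$, put $\eta=\kappa\mu$ and
$$f_\eta(x)=e^{\eta^Tx-\Lambda(\eta)},\qquad \Lambda(\eta)=\log\int e^{\eta^Tx}\,d\omega(x).$$
The mean vector of this distribution is
$$m(\eta)=\nabla\Lambda(\eta)=A(\kappa)\mu,\qquad A=I_{d/2}/I_{d/2-1},$$
where $I_\nu$ is the modified Bessel function of the first kind. The map $m$ is a homeomorphism from $\mathbb R^d$ onto the open unit ball.

Let $\Gamma$ be the set of parameters $\gamma=(\pi_j,\eta_j)_{j\le p}$, where $\pi$ is a probability vector. Zero weights and repeated components are allowed. Write $g_\gamma=\sum_j\pi_jf_{\eta_j}$, $\kappa_j=\|\eta_j\|$ and $m_j=m(\eta_j)$. For $K>0$, let $\Gamma_K$ be the subset on which every $\kappa_j\le Kd$.

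Our loss is the Wasserstein distance between the mixing measures of the mean vectors:
$$W(\gamma,\gamma')=W_1\Big(\sum_j\pi_j\delta_{m_j},\ \sum_j\pi'_j\delta_{m'_j}\Big).$$
The parameter space has diameter $2$ in every dimension. Mean vectors control directions through $\|\mu-\mu'\|\le2\|m-m'\|/\|m\|$. For densities we use $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2d\omega$, which satisfies $h^2\le\|g-g'\|_1\le2h$.

The observations $X_1,\dots,X_n$ are i.i.d. from $g_0=g_{\gamma_0}$, with latent labels $Z_1,\dots,Z_n$. A subscript $0$ marks true parameters. The log-likelihood is $l_n(\gamma)=\sum_i\log g_\gamma(X_i)$.

## 3 Likelihood Degeneracy

The size of the degeneracy is governed by
$$H(\kappa)=\log\max_xf_{\kappa\mu}(x),\qquad\text{for which}\qquad f_{\kappa\mu}(x)=e^{H(\kappa)-\kappa\|x-\mu\|^2/2}.$$
Amos (1974) proved that, for $\nu\ge0$,
$$\frac{\kappa}{\nu+1+\sqrt{\kappa^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(\kappa)}{I_\nu(\kappa)}\le\frac{\kappa}{\nu+\frac12+\sqrt{\kappa^2+(\nu+\frac12)^2}}.$$
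Since $H(0)=0$ and $H'=1-A$, it follows that
$$\frac{d}{4(d+\kappa)}\le1-A(\kappa)\le\frac d{d+\kappa},\qquad \frac d4\log\Big(1+\frac\kappa d\Big)\le H(\kappa)\le d\log\Big(1+\frac\kappa d\Big)\le\kappa. \tag{1}$$

Give weight $1/n$ to $\eta=\kappa X_1$ and the remaining weight to $\eta=0$. The resulting mixture has
$$l_n(\gamma)\ge H(\kappa)-\log n-1. \tag{2}$$
A penalty must therefore offset $H$ if the penalized likelihood is to be bounded. We shall see that it suffices to do so up to an error $o(nd)$.

## 4 Penalized Maximum Likelihood Estimation

### 4.1 Preliminary

For $\gamma\in\Gamma$ define
$$\tau_{ij}=\frac{\pi_jf_{\eta_j}(X_i)}{g_\gamma(X_i)},\qquad \Pi_{kj}=\frac1n\sum_{i:Z_i=k}\tau_{ij},\qquad D_n=\sum_k\Big|\frac{\#\{i:Z_i=k\}}n-\pi_{0k}\Big|.$$
Thus $\Pi_{kj}$ is the share of the sample that comes from true component $k$ and is assigned to fitted component $j$. The first lemma shows that assignments over long distances cost likelihood.

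**Lemma 1.** There is a universal constant $C$ such that, for every $\gamma_0\in\Gamma$, the following holds with probability at least $1-n^{-2}$. Put $T=n(1+\max_k\kappa_{0k}/d)$.

First, $D_n\le C\sqrt{p\log n/n}$. Second, for each $\gamma\in\Gamma$ there is $\gamma'\in\Gamma$, with the same weights and $\max_j\|m'_j-m_j\|\le2/n$, such that for all integers $0\le R\le2n$,
$$\frac{l_n(\gamma)-l_n(\gamma_0)-\sum_jH(\kappa_j)}n+\frac{h^2(g_{\gamma'},g_0)}{4p}+\frac{S_R}8\le\frac{Cpd\log T}n+2\log\big(1+pe^{-R^2/16}\big).$$
Here
$$s_{kj}=\sqrt d\,\|m_{0k}-m'_j\|,\qquad S_R=\sum_{k,j}\Pi_{kj}\,s_{kj}^2\,1\{s_{kj}\ge R\},$$
and $\Pi$ is computed at $\gamma$.

The second lemma handles short distances. Pool the $N=2p$ components of $\gamma$ and $\gamma_0$, and write
$$g_\gamma-g_0=\sum_{l=1}^Nw_lf_{\eta_l},\qquad w(I)=\sum_{l\in I}w_l.$$
Call the pair *$(r,a)$-sparse* if, for each $i$, at most $r+1$ indices $l$ satisfy $\sqrt d\,\|m_l-m_i\|<a$. Every pair is $(2p-1,1)$-sparse.

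**Lemma 2.** Let $\gamma\in\Gamma$ and $\gamma_0\in\Gamma_K$ be $(r,a)$-sparse, where $1\le r\le2p-1$ and $a>0$. Put $\delta=\|g_\gamma-g_0\|_1$. There are constants $d_0=d_0(p,K)$ and $C=C(p,K,a)$ with the following properties.

(a) If $d\ge d_0$, $0<s\le1$, and $\sqrt d\,\|m_i-m_j\|\ge s$ for all $i\in I$, $j\notin I$, then $|w(I)|\le C\delta s^{-r}$.

(b) If $d<d_0$, then $W(\gamma,\gamma_0)\le C\delta^{1/r}$.

### 4.2 Penalized Maximum Likelihood Estimator

Let $p_n(\boldsymbol\kappa)\in[-\infty,\infty)$ be any function of $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_p)$ and of the data that is finite at $\boldsymbol\kappa_0$. Let $\hat\gamma_n$ be any maximizer over the whole of $\Gamma$ of
$$pl_n(\gamma)=l_n(\gamma)+p_n(\boldsymbol\kappa).$$
As in Ng (2020), the general statements presuppose that a maximizer exists. The penalty enters only through
$$B_n=\sup_{\boldsymbol\kappa}\Big\{p_n(\boldsymbol\kappa)+\sum_jH(\kappa_j)\Big\}-p_n(\boldsymbol\kappa_0),\qquad L_n=\log T+\frac{B_n}{pd}.$$

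**Theorem 1.** Fix $p$. Let the dimension $d_n\ge2$ and the true parameter $\gamma_{0,n}\in\Gamma$ depend on $n$ in any way. If $B_n=o(nd_n)$ almost surely, then $W(\hat\gamma_n,\gamma_{0,n})\to0$ almost surely.

This contains the theorem of Ng (2020). There $d$ and $\gamma_0$ are fixed, and conditions C1–C3 require that:

- $p_n(\boldsymbol\kappa)=\sum_j\tilde p_n(\kappa_j)$;
- $\sup_\kappa\max\{0,\tilde p_n(\kappa)\}=o(n)$, and $\tilde p_n(\kappa)=o(n)$ for each $\kappa$;
- $\tilde p_n(\kappa)\le-3(\log n)^2\log\kappa$ when $\log\kappa\ge u_n$, where $u_n\asymp(n/\log n)^{1/(2d-2)}$.

By (1), $H+\tilde p_n$ is eventually negative on $\{\log\kappa\ge u_n\}$, and is at most $d(u_n+1)+o(n)$ elsewhere. Hence $B_n=o(n)$. When $\gamma_0$ has $p$ distinct components of positive weight, $W\to0$ means that the weights and the $\eta_j$ converge after relabelling. This is convergence in the quotient space of Redner (1981).

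The next result gives finite-sample bounds. Define
$$\mathcal R(n,d,\ell)=\Big(\frac\ell n\Big)^{1/2}+\frac1{\sqrt d}\Big(\frac{d\ell}n\Big)^{1/(4p-2)}.$$

**Theorem 2.** For every $n$, $d$, $p$ and $\gamma_0\in\Gamma$, the following hold with probability at least $1-n^{-2}$, simultaneously for all penalties and all maximizers.

(a) With a universal constant $C$,
$$W(\hat\gamma_n,\gamma_0)\le C\Big(\sqrt{pL_n/n}+\sqrt{(\log p)/d}\Big).$$

(b) If $\gamma_0\in\Gamma_K$, then
$$W(\hat\gamma_n,\gamma_0)\le C(p,K)\,\mathcal R(n,d,L_n).$$

(c) Suppose $\gamma_0\in\Gamma_K$ has $q$ components with weights at least $a>0$ whose mean vectors are at mutual distance at least $a/\sqrt d$. Then
$$W(\hat\gamma_n,\gamma_0)\le C(p,K,a)\Big\{\Big(\frac{L_n\log n}n\Big)^{1/2}+\frac1{\sqrt d}\Big(\frac{dL_n}n\Big)^{1/(4(p-q)+2)}\Big\}.$$

The function $\mathcal R$ decreases in $d$. Part (b) therefore gives the rate $(L_n/n)^{1/(4p-2)}$ uniformly in the dimension, and the rate $(L_n/n)^{1/2}$ once $d\ge n/L_n$. Part (a) allows $p$ to grow, provided that $pL_n=o(n)$ and $\log p=o(d)$. Part (c) with $q=p$ is nearly parametric in every dimension.

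**Theorem 3.** There are $c,C>0$, depending only on $p$ and $K$, such that the following hold for all $n$ and $d$.

(a) Let $\log n\le\ell\le n$. There are $\gamma_0\in\Gamma_K$ and a nonrandom, additive, nonincreasing penalty with $L_n\le C\ell$ such that a maximizer exists and, with probability at least $1/2$, every maximizer satisfies
$$W(\hat\gamma_n,\gamma_0)\ge c\,\mathcal R(n,d,\ell).$$

(b) For every estimator $\tilde\gamma$ there is $\gamma_0\in\Gamma_K$ under which, with probability at least $1/4$,
$$W(\tilde\gamma,\gamma_0)\ge c\big(n^{-1/2}+d^{-1/2}n^{-1/(4p-2)}\big).$$

### 4.3 The Linear Penalty and the EM Algorithm

The EM algorithm of Ng (2020) uses $p_n(\boldsymbol\kappa)=-\psi_n\sum_j\kappa_j$ with $\psi_n>0$. A maximizer exists because $l_n\le nH(\max_j\kappa_j)$ grows only logarithmically in the concentrations. By (1),
$$B_n\le pd\max\{0,\log(1/\psi_n)\}+\psi_n\sum_k\kappa_{0k}. \tag{3}$$

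For Ng's choice $\psi_n=\zeta/n$ we get $L_n=O(\log n)$ on $\Gamma_K$, uniformly in $d$. By Theorems 2(b) and 3(b), this estimator is minimax up to a logarithmic factor for each fixed $d$, for $d\ge n$, and in the worst case over all $d$.

**Corollary 1.** Fix $p$, $K$, any sequence $d_n\ge2$, and nonrandom $\psi_n>0$. The linearly penalized estimator satisfies $W(\hat\gamma_n,\gamma_{0,n})\to0$ almost surely for every sequence $\gamma_{0,n}\in\Gamma_K$ if and only if
$$\psi_n+\log(1/\psi_n)=o(n).$$

The proofs of Theorems 1 and 2 use only two properties of a maximizer:
$$pl_n(\hat\gamma_n)\ge pl_n(\gamma_0),\qquad \hat\pi_j=\frac1n\sum_i\tau_{ij}\quad(j\le p). \tag{4}$$
The second is the first-order condition for the weights. Both theorems thus also apply to every fixed point of the EM algorithm whose penalized likelihood is at least that of $\gamma_0$.

## 5 Discussion

High dimension is no obstacle to estimating the mixing measure of a vMF mixture by penalized likelihood. The linear penalty needs no adjustment for $d$, and the error bound improves as $d$ grows.

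Two questions remain. For $1\ll d\ll n$, Theorem 3(a) shows that our bound cannot be improved over the class of penalties considered. We do not claim that it is the minimax rate in that range, or that the linear penalty makes it tight. We also do not prove that the EM algorithm reaches a point satisfying (4) from a given start.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

### A.1 Technical Lemmas

**Lemma 3.** We have $A(\kappa)\le\kappa/d$ and $0\le\Lambda(\eta)\le\|\eta\|^2/(2d)$. Moreover,
$$\|m(\eta)-m(\eta')\|\le\frac{\|\eta-\eta'\|}d,\qquad \int\sqrt{f_\eta f_{\eta'}}\,d\omega\le e^{-d\|m(\eta)-m(\eta')\|^2/8}.$$

*Proof.* The product formula for Bessel functions reads $e^{\Lambda(\eta)}=\prod_i(1+\kappa^2/z_i^2)$, where the $z_i$ are the positive zeros of $J_{d/2-1}$. So $A(\kappa)/\kappa=\sum_i2/(\kappa^2+z_i^2)$ decreases from its value $\int x_1^2d\omega=1/d$ at zero. Hence $A'\le A/\kappa\le1/d$.

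The eigenvalues of the covariance matrix $\nabla^2\Lambda$ are $A'$ and $A/\kappa$, so $0\preceq\nabla^2\Lambda\preceq I/d$. This gives the first three claims. It also gives (Nesterov, 2004, Theorem 2.1.5)
$$\Lambda(\eta)\ge\Lambda(\bar\eta)+m(\bar\eta)^T(\eta-\bar\eta)+\tfrac d2\|m(\eta)-m(\bar\eta)\|^2.$$
Take $\bar\eta=(\eta+\eta')/2$ and average with the same inequality for $\eta'$. Then
$$\tfrac12\Lambda(\eta)+\tfrac12\Lambda(\eta')-\Lambda(\bar\eta)\ge\tfrac d8\|m(\eta)-m(\eta')\|^2.$$
The left side equals $-\log\int\sqrt{f_\eta f_{\eta'}}\,d\omega$. ∎

The next lemma collects two standard facts. Projections of this kind are used for normal mixtures by Doss et al. (2023), among others.

**Lemma 4.** Let $z_1,\dots,z_N$ be points of a Euclidean space.

(a) Some unit vector $u$ satisfies $|u^T(z_i-z_j)|\ge c_N\|z_i-z_j\|$ for all $i,j$, where $c_N>0$ depends only on $N$.

(b) Take a minimum spanning tree of the points. For an edge $e$ of length $s_e$, let $I_e$ be the set of indices that $e$ cuts off from index $1$. Then $\|z_i-z_j\|\ge s_e$ for $i\in I_e$, $j\notin I_e$. For all real $w_l$ and all 1-Lipschitz $\phi$,
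$$\Big|\sum_lw_l\phi(z_l)\Big|\le|\phi(z_1)|\,\Big|\sum_lw_l\Big|+\sum_es_e|w(I_e)|.$$

*Proof.* For (a), draw $u$ uniformly from the unit sphere of a subspace of dimension at most $N$ containing the points. For small $c_N$, each inequality fails with probability less than $N^{-2}$.

For (b), a shorter edge across the cut could replace $e$, contradicting minimality. The displayed bound follows by telescoping $\phi(z_l)-\phi(z_1)$ along the tree. ∎

The last lemma combines a finite generation argument, in the spirit of Roytwarf and Yomdin (1997), with the Bers–Vekua similarity principle (Vekua, 1962).

**Lemma 5.** Let $\eta_1,\dots,\eta_N\in\mathbb R^2$ have norm at most $\rho$, and let $b_1,\dots,b_N$ be real. Put
$$x(t)=(\cos t,\sin t),\qquad u(t)=\sum_lb_le^{\eta_l^Tx(t)},\qquad \delta=\max_{t\in\mathbb R}|u(t)|.$$
The following hold with $C=C(N,\rho)$.

(a) $|u'(t)|\le C\delta$ for all real $t$.

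(b) If $0<s\le1$, $I\neq\emptyset$, and $\|\eta_i-\eta_j\|\ge s$ for all $i\in I$, $j\notin I$, then
$$\Big|\sum_{i\in I}b_ie^{\eta_i^Tx(0)}\Big|\le C\delta s\,\max_{i\in I}\prod_{l=1}^N\frac1{\max(s,\|\eta_i-\eta_l\|)}.$$

*Proof.* **Step 1: a differential equation for $u$.** Put $\alpha_l(t)=\eta_l^Tx(t)$ and $\beta_l=\alpha_l'$, so that $\beta_l'=-\alpha_l$. Then $(e^{\alpha_l})^{(j)}=P_j(\alpha_l,\beta_l)e^{\alpha_l}$ for a universal polynomial $P_j$ of degree at most $j$.

Treat $z,\alpha_l,\beta_l$ as indeterminates and consider the polynomial vectors
$$v_j=\big(z^jP_j(\alpha_l/z,\beta_l/z)\big)_{l\le N},$$
which are homogeneous of degree $j$. By Hilbert's basis theorem, the increasing chain of modules generated by $v_0,\dots,v_j$ stabilizes. So $v_J=\sum_{j<J}Q_jv_j$ for some $J=J(N)\ge1$ and some polynomials $Q_j$. Taking homogeneous parts, we may assume that $Q_j$ is homogeneous of degree $J-j$.

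Setting $z=1$ gives, on the whole complex plane,
$$u^{(J)}=\sum_{j<J}q_ju^{(j)},\qquad |q_j(t+iy)|\le Ce^{(J-j)|y|}. \tag{5}$$
On the real line, combine (5) with the interpolation inequality $\|u^{(j)}\|_\infty\le\epsilon\|u^{(J)}\|_\infty+C_\epsilon\|u\|_\infty$ for $j<J$. This yields $\|u^{(j)}\|_\infty\le C\delta$ for all $j\le J$, which proves (a).

For $y\ge0$, (5) shows that the vector $V(y)=(e^{-jy}u^{(j)}(t\pm iy))_{j<J}$ satisfies $\|V'\|\le Ce^y\|V\|$. By Gronwall's inequality,
$$|u(t+iy)|\le C\delta\exp(Ce^{|y|}). \tag{6}$$

**Step 2: a potential that is small far away.** Let $K_0$ be the modified Bessel function of the second kind, and put
$$G(\xi)=\frac1{2\pi}\sum_lb_lK_0(\|\xi-\eta_l\|),\qquad\text{so that}\qquad(1-\Delta)G=\sum_lb_l\delta_{\eta_l}.$$
Shifting the contour in $2K_0(\|\zeta\|)=\int_{\mathbb R}e^{-\|\zeta\|\cosh y}dy$ gives $2K_0(\|\zeta\|)=\int_{\mathbb R}e^{-\zeta^Tx(t+iy)}dy$ whenever $\zeta^Tx(t)>0$. Hence, for $\xi^Tx(t)>\rho$,
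$$G(\xi)=\frac1{4\pi}\int_{\mathbb R}e^{-\xi^Tx(t+iy)}\,u(t+iy)\,dy.$$
At $\xi=r_0x(t)$ the exponential factor is $e^{-r_0\cosh y}$. By (6) and differentiation under the integral, there is $r_0=r_0(N,\rho)>\rho+1$ such that $|G|+\|\nabla G\|\le C\delta$ on the circle $\|\xi\|=r_0$.

**Step 3: propagation inward.** The real function $\sigma=e^{-\xi_1}G$ satisfies
$$-\operatorname{div}(e^{2\xi_1}\nabla\sigma)=\sum_lb_le^{\eta_l^Tx(0)}\delta_{\eta_l}. \tag{7}$$
Identify $\mathbb R^2$ with $\mathbb C$. Away from the $\eta_l$ we have $\Delta\sigma=-2\,\partial\sigma/\partial\xi_1$. In terms of the Wirtinger derivatives, this gives $|\bar\partial\partial\sigma|\le|\partial\sigma|$.

Put $U=\partial\sigma\cdot\prod_l(\xi-\eta_l)$. It is bounded on the disc $|\xi|\le r_0$, because $\nabla\sigma=O(1/|\xi-\eta_l|)$ near $\eta_l$. Away from the $\eta_l$, it satisfies $\bar\partial U=\theta U$ for a measurable $\theta$ with $|\theta|\le1$.

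The Cauchy transform $\Theta(\xi)=\pi^{-1}\int_{|\zeta|<r_0}\theta(\zeta)(\xi-\zeta)^{-1}d^2\zeta$ is continuous, is bounded by $4r_0$ on the disc, and solves $\bar\partial\Theta=\theta$ there weakly. By Weyl's lemma, $Ue^{-\Theta}$ is holomorphic away from the $\eta_l$. Being bounded, it extends across them. The maximum principle and Step 2 now give
$$\|\nabla\sigma(\xi)\|\le C\delta\prod_l|\xi-\eta_l|^{-1},\qquad|\xi|\le r_0. \tag{8}$$

**Step 4: conclusion.** Let $\varrho(\xi)=\min_{i\in I}|\xi-\eta_i|$ and $\varphi=\min\{1,(2-4\varrho/s)_+\}$. Testing (7) against $\varphi$ shows that the sum in (b) equals $\int e^{2\xi_1}\nabla\sigma^T\nabla\varphi$.

The gradient of $\varphi$ has norm at most $4/s$. It is supported on $\{s/4\le\varrho\le s/2\}$, a set of area at most $Ns^2$. On this set, if $i$ attains $\varrho(\xi)$, then $|\xi-\eta_l|\ge\frac14\max(s,|\eta_i-\eta_l|)$ for every $l$. Now apply (8). ∎

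### A.2 Proof of Lemma 1

Hoeffding's inequality and a union bound over sets of labels give $P(D_n>x)\le2^pe^{-nx^2/2}$. So the bound on $D_n$ fails with probability at most $n^{-2}/4$.

**Step 1: very concentrated components.** As in Tanaka (2009), such a component can benefit from only one observation.

On a cap $\{y:\|y-x\|\le u\}$, (1) shows that the density $f_{(d/u^2)x}$ is at least $(eu)^{-d/2}$. The cap therefore has measure at most $(eu)^{d/2}$. Also $g_0\le(T/n)^d$ by (1). Hence
$$P(\|X_1-X_2\|\le T^{-5})\le(eT^{-3}n^{-2})^{d/2}\le n^{-4}.$$
Outside an event of probability $n^{-2}/2$, all observations are more than $T^{-5}$ apart.

Put $\kappa^*=dT^{12}$. If $\kappa\ge\kappa^*$ and $\|x-\mu\|\ge T^{-5}/2$, then
$$\partial_\kappa\log f_{\kappa\mu}(x)=1-A(\kappa)-\tfrac12\|x-\mu\|^2\le T^{-12}-\tfrac18T^{-10}\le0.$$
So lowering a concentration $\kappa_j>\kappa^*$ to $\kappa^*$ decreases the $j$th density at no more than one observation. At that observation it decreases by a factor of at most $e^{H(\kappa_j)}$. The mean vector moves by at most $T^{-12}$.

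**Step 2: discretization.** The ball of radius $\kappa^*$ has a $(d/n)$-net with at most $(1+2nT^{12})^d\le T^{14d}$ points. Let $\eta'_j$ be a net point nearest to the truncated $\eta_j$, and let $\gamma'=(\pi_j,\eta_j')_j$. This rounding changes log-densities by at most $2d/n$. By Lemma 3, $\|m'_j-m_j\|\le T^{-12}+1/n\le2/n$.

Put $\pi''_j=\lceil n\pi_j\rceil/\sum_l\lceil n\pi_l\rceil$ and $g''=\sum_j\pi''_jf_{\eta'_j}$. Then $\pi_j\le(1+p/n)\pi''_j$, and so $h^2(g_{\gamma'},g'')\le\|\pi-\pi''\|_1\le2p/n$.

**Step 3: a tilted likelihood ratio.** Define
$$t_{kj}=\tfrac18s_{kj}^21\{s_{kj}\ge R\},\qquad Y_i=\frac{\sum_j\pi''_je^{t_{Z_ij}}f_{\eta'_j}(X_i)}{g_0(X_i)}.$$
Jensen's inequality gives $\sum_j\tau_{ij}t_{Z_ij}\le\log\sum_j\tau_{ij}e^{t_{Z_ij}}$. Summing over $i$ and using Steps 1 and 2,
$$
\begin{aligned}
l_n(\gamma)+\frac{nS_R}8&\le\sum_i\log\sum_j\pi_je^{t_{Z_ij}}f_{\eta_j}(X_i)\\
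&\le l_n(\gamma_0)+\sum_jH(\kappa_j)+2d+p+\sum_i\log Y_i.
\end{aligned}\tag{9}
$$

For fixed $(\pi'',\eta',R)$, the $Y_i$ are i.i.d. Subadditivity of the square root, the bound $g_0\ge\pi_{0k}f_{\eta_{0k}}$ and Lemma 3 give
$$
\begin{aligned}
E\sqrt{Y_1}&\le\int\sqrt{g''g_0}\,d\omega+\sum_{k,j:\,s_{kj}\ge R}\sqrt{\pi_{0k}\pi''_j}\;e^{s_{kj}^2/16}\int\sqrt{f_{\eta_{0k}}f_{\eta'_j}}\,d\omega\\
&\le1-\tfrac12h^2(g'',g_0)+b,\qquad\text{where } b=pe^{-R^2/16}.
\end{aligned}
$$
Since $1+b\le2p$ and $h^2(g_{\gamma'},g_0)\le2h^2(g'',g_0)+4p/n$, we obtain
$$2\log E\sqrt{Y_1}\le2\log(1+b)-\frac{h^2(g_{\gamma'},g_0)}{4p}+\frac1n. \tag{10}$$

There are at most $T^{14pd}(n+1)^p(2n+1)$ triples $(\pi'',\eta',R)$. We apply Markov's inequality to $\prod_i\sqrt{Y_i}$ and take a union bound, as in Barron and Cover (1991). Outside an event of probability $n^{-2}/4$, every triple satisfies
$$\sum_i\log Y_i\le2n\log E\sqrt{Y_1}+Cpd\log T.$$
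Together with (9) and (10), this proves the lemma. ∎

### A.3 Proof of Lemma 2

**Part (a).** Join indices $i$ and $j$ when $\|\eta_i-\eta_j\|<s\sqrt d$, and call the connected components clusters. By Lemma 3, $I$ is a union of clusters. A cluster containing no component of $\gamma_0$ has nonnegative total weight, and $\sum_lw_l=0$. It therefore suffices to bound $|w(\mathcal C)|$ for a cluster $\mathcal C$ containing a component $\eta_*$ of $\gamma_0$.

Put $v_l=(\eta_l-\eta_*)/\sqrt d$. Then $\|v_i\|\le Ns$ for $i\in\mathcal C$. By sparsity and Lemma 3, at most $r+1$ indices have $\|v_l\|<a$.

*Reduction to an exponential sum.* Let $d\ge2N+4$, and identify a subspace containing all the $\eta_l$ with $\mathbb R^N$. Under $f_{\eta_*}$, the projection $y$ of $X$ onto this subspace has density proportional to $e^{-U(y)}$ on the unit ball, where
$$U(y)=-\eta_*^Ty-\beta\log(1-\|y\|^2),\qquad\beta=\frac{d-N-2}2\in\Big[\frac d4,\frac d2\Big].$$
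Direct differentiation gives
$$\frac d2I\preceq\nabla^2U(y)\preceq\frac{2d}{(1-\|y\|^2)^2}I.$$
The minimizer $y_*$ satisfies $\|y_*\|/(1-\|y_*\|^2)=\|\eta_*\|/(2\beta)\le2K$, so $1-\|y_*\|\ge c$.

It follows that $U(y_*+z/\sqrt d)-U(y_*)$ is at least $\|z\|^2/4$ everywhere. For $d\ge d_0(p,K)$ it is at most $C$ on $\|z\|\le1$. Thus $Y=\sqrt d\,(y-y_*)$ has a density that is at most $Ce^{-\|z\|^2/4}$ everywhere and at least $c$ on the unit ball.

Let $M(v)=Ee^{v^TY}$. Since $f_{\eta_l}/f_{\eta_*}=e^{v_l^TY}/M(v_l)$, we get
$$\int_{\|z\|\le1}\Big|\sum_l\frac{w_le^{v_l^Tz}}{M(v_l)}\Big|\,dz\le C\delta.$$
Fix a smooth probability density $\chi$ supported in the unit ball, and let $\tilde\chi(v)=\int\chi(z)e^{v^Tz}dz$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. If the degree of $P$ is bounded in terms of $N$, integrating the exponential sum against $P(-\nabla)\chi$ gives
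$$\Big|\sum_lw_lP(v_l)\frac{\tilde\chi(v_l)}{M(v_l)}\Big|\le C\delta\|P\|. \tag{11}$$

*Choice of $P$.* We take $P=P_1P_2$. Let $P_1$ be the tensor-product Newton interpolant of $M/\tilde\chi$ on the grid formed by the coordinates of the $v_i$, $i\in\mathcal C$. On $[-N,N]^N$, the derivatives of $M/\tilde\chi$ of order at most $N^2$ are bounded by $C$. So are its divided differences, and hence $\|P_1\|\le C$.

For $P_2$, take $u$ from Lemma 4(a) and put
$$t_l=u^Tv_l,\qquad Q(t)=\prod_{j\notin\mathcal C}(1-t/t_j).$$
Let $i\in\mathcal C$ and $j\notin\mathcal C$. Then $\|v_j-v_i\|\ge s$, and so $\|v_j\|\le(N+1)\|v_j-v_i\|$. Therefore
$$|t_j|\ge c\|v_j\|,\qquad |t_j-t_i|\ge c\max(s,|t_j|).$$

A divided difference of order $k$ of $1/(1-t/t_j)$, at nodes from $\mathcal C$, equals $t_j$ divided by a product of $k+1$ factors $t_j-t_i$. Its modulus is thus at most $Cs^{-k}$. By the Leibniz rule, the same bound holds for $1/Q$. The Newton interpolant $\tilde Q$ of $1/Q$ at $(t_i)_{i\in\mathcal C}$ therefore has $\|\tilde Q\|\le Cs^{1-|\mathcal C|}$.

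The polynomial $P_2(v)=(Q\tilde Q)(u^Tv)$ equals $1$ at $v_i$ for $i\in\mathcal C$ and vanishes at the other $v_j$. Moreover,
$$\|P_2\|\le Cs^{1-|\mathcal C|}\prod_{j\notin\mathcal C}\Big(1+\frac1{\|v_j\|}\Big)\le Cs\prod_{l=1}^N\Big(1+\frac1{\max(s,\|v_l\|)}\Big)\le Cs^{-r}.$$
For $P=P_1P_2$, the left side of (11) is $|w(\mathcal C)|$. This proves (a).

**Part (b).** Only finitely many dimensions occur, so constants may depend on $d$.

*Removing concentrated components.* Let $F$ be a real linear combination of at most $N$ densities with concentrations at most $\rho$. By Lemma 5(a), applied on every great circle, $F$ has Lipschitz constant at most $C\|F\|_\infty$. Hence $\|F\|_\infty\le C_\rho\|F\|_1$.

Put $\rho_0=Kd$. Recursively choose $\rho_{i+1}>\rho_i$ so large that every vMF distribution with concentration above $\rho_{i+1}$ gives mass at least $3/4$ to some cap of measure at most $1/(4pC_{\rho_i})$. One of the intervals $(\rho_i,\rho_{i+1}]$, $0\le i\le p$, contains no concentration of $\gamma$.

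For this $i$, write $g_\gamma-g_0=F_1+F_2$, where $F_1$ collects the components with concentration at most $\rho_i$. Then $F_2\ge0$. Let $\lambda=\int F_2\,d\omega$, and let $E$ be the union of the caps belonging to the components of $F_2$. We have
$$\tfrac34\lambda\le\int_EF_2\,d\omega\le\delta+\tfrac14\|F_1\|_1\le\delta+\tfrac14(\delta+\lambda).$$
Thus $\lambda\le5\delta/2$ and $\|F_1\|_\infty\le C\delta$.

*The remaining components.* From now on, indices refer to $F_1$. Take $u$ from Lemma 4(a) for the points $\eta_l$, and put $\tilde w_l=w_lf_{\eta_l}(u)$. Restrict $F_1$ to a great circle with $x(0)=u$. The restriction has the form in Lemma 5, with each $\eta_l$ replaced by its projection on the plane of the circle. This projection preserves the pairwise distances up to the factor $c_N$.

By sparsity and Lemma 3, for each $i$ at most $r+1$ indices $l$ have $\|\eta_l-\eta_i\|<a$. Consider a minimum spanning tree of the $\eta_l$, whose edge lengths are at most $C$. For each edge of positive length, Lemma 5(b) gives
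$$|\tilde w(I_e)|\le C\min(1,\delta s_e^{-r}).$$
Taking $I$ to be the set of all indices and $s=1$ also gives $|\sum_l\tilde w_l|\le C\delta$.

Let $\phi$ be 1-Lipschitz on the unit ball with $\phi(0)=0$. On $\|\eta\|\le\rho_p$, the function $\phi(m(\eta))/f_\eta(u)$ is bounded by $C$ and is $C$-Lipschitz. Lemma 4(b) yields
$$\Big|\sum_lw_l\phi(m_l)\Big|\le C\delta+C\sum_es_e\min(1,\delta s_e^{-r})\le C\delta^{1/r}.$$
The components of $F_2$ add at most $\lambda$. Kantorovich duality completes the proof. ∎

### A.4 Proof of Theorem 2

Work on the event of Lemma 1, and take $\gamma=\hat\gamma_n$. Then $W(\hat\gamma_n,\gamma')\le2/n$, so it suffices to bound $W(\gamma',\gamma_0)$.

By (4) and the definition of $B_n$, we have $l_n(\hat\gamma_n)-l_n(\gamma_0)-\sum_jH(\hat\kappa_j)\ge-B_n$. Hence
$$\frac{h^2(g_{\gamma'},g_0)}{4p}+\frac{S_R}8\le\frac{CpdL_n}n+2\log\big(1+pe^{-R^2/16}\big). \tag{12}$$
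Also by (4), $\Pi$ is a coupling of the empirical label frequencies and the weights $\hat\pi$.

**Part (a).** This coupling and the Cauchy–Schwarz inequality give $W(\gamma',\gamma_0)\le D_n+\sqrt{S_0/d}$. Apply (12) with $R=0$.

**Part (b).** Put $\varepsilon^2=dL_n/n$. If $\varepsilon\ge1$, then $1/d\le L_n/n$, and both (b) and (c) follow from (a).

Suppose $\varepsilon<1$, and choose $R=\lceil(32\log(1/\varepsilon))^{1/2}\rceil$. Then $1\le R\le\lceil4\sqrt{\log n}\,\rceil\le2n$. From (12) and the bound on $D_n$,
$$\|g_{\gamma'}-g_0\|_1\le C\varepsilon,\qquad S_R\le C\varepsilon^2,\qquad\sqrt d\,D_n\le C\varepsilon.$$
We claim that, if $\gamma'$ and $\gamma_0$ are $(r,a)$-sparse, then
$$\sqrt d\,W(\gamma',\gamma_0)\le C(\varepsilon^{1/r}+R\varepsilon). \tag{13}$$

For $d<d_0$ this follows from Lemma 2(b). For $d\ge d_0$, take a minimum spanning tree of the $2p$ points $\sqrt d\,m_l$. Lemma 4(b) and duality bound the left side of (13) by $\sum_es_e|w(I_e)|$. There are three kinds of edge of positive length.

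- If $s_e\le1$, Lemma 2(a) gives $s_e|w(I_e)|\le s_e\min(1,C\varepsilon s_e^{-r})\le C\varepsilon^{1/r}$.
- If $1<s_e<R$, Lemma 2(a) with $s=1$ gives $s_e|w(I_e)|\le CR\varepsilon$.
- If $s_e\ge R$, every pair $(k,j)$ separated by the cut has $s_{kj}\ge s_e$. So $\Pi$ moves mass at most $S_R/s_e^2$ across the cut, and $|w(I_e)|\le D_n+S_R/s_e^2$. Since $1\le s_e\le2\sqrt d$, we get $s_e|w(I_e)|\le C\varepsilon$.

This proves (13). Now take $r=2p-1\ge3$. Since $R\varepsilon\le C\varepsilon^{1/3}$,
$$\sqrt d\,W(\gamma',\gamma_0)\le C\varepsilon^{1/(2p-1)}, \tag{14}$$
which proves (b).

**Part (c).** Choose $\varepsilon_0=\varepsilon_0(p,K,a)$ so that the right side of (14) is less than $a^2/4$ when $\varepsilon\le\varepsilon_0$. For $\varepsilon_0<\varepsilon<1$, (14) already implies (c).

For $\varepsilon\le\varepsilon_0$, measure distances between the scaled means $\sqrt d\,m_l$. Each of the $q$ distinguished true components has a component of $\gamma'$ within distance $a/4$, since otherwise moving its mass would cost at least $a^2/4$. The resulting $q$ pairs are at mutual distance at least $a/2$.

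An open ball of radius $a/4$ meets at most one of these pairs, so it contains at most $2p-2(q-1)$ of the points. Thus $\gamma'$ and $\gamma_0$ are $(2(p-q)+1,\,a/4)$-sparse. Apply (13), using $R\le C\sqrt{\log n}$. ∎

### A.5 Proof of Theorem 1

By (1), $B_n\ge\max_kH(\kappa_{0k})\ge\frac d4\log(T/n)$. The hypothesis therefore gives $L_n=o(n)$. By the Borel–Cantelli lemma, the event of Lemma 1 almost surely holds for all large $n$. Fix an outcome with both properties.

Every subsequence has a further subsequence along which $d_n$ either tends to infinity or is constant. In the first case, Theorem 2(a) gives $W\to0$.

In the second case, (12) with $R=2n$ gives $h(g_{\gamma'_n},g_{\gamma_{0,n}})\to0$. For $\|m\|<1$, let $P_m$ be the vMF distribution with mean $m$. For $\|m\|=1$, let $P_m=\delta_m$. The map $m\mapsto P_m$ is weakly continuous on the closed ball, because $\int\|x-m\|^2dP_m=1-\|m\|^2$.

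Along a further subsequence, the mixing measures of $\gamma'_n$ and $\gamma_{0,n}$ converge to finitely supported measures $\nu$ and $\nu_0$ on the closed ball. These satisfy $\int P_m\,d\nu=\int P_m\,d\nu_0$. Comparing atomic parts shows that $\nu$ and $\nu_0$ agree on the boundary.

Distinct vMF densities are linearly independent. This follows from Lemma 5(b) with $\delta=0$ and $I$ a singleton, on a great circle through the vector $u$ of Lemma 4(a). So $\nu$ and $\nu_0$ also agree in the interior. Hence $W(\gamma'_n,\gamma_{0,n})\to0$ along this subsequence, and the same holds for $\hat\gamma_n$. ∎

### A.6 Proof of Theorem 3

We use moment matching, as in Heinrich and Kahn (2018) and Wu and Yang (2020). Put $r=2p-1$ and $c_0=\min\{1/(2r^2),K/r\}$. Let $0<s\le c_0\sqrt d$ and $b=s\sqrt d$.

Give the point $\eta=jbe_1$ the weight $2^{1-r}\binom rj$ for $0\le j\le r$. The odd indices define $\gamma_0\in\Gamma_K$, and the even indices define $\gamma_1\in\Gamma_K$. Write $g_1=g_{\gamma_1}$.

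*Separation.* By (1) and Lemma 3,
$$A(rb)-A((r-1)b)\ge\frac{rb}{d+rb}-\frac{(r-1)b}d\ge\frac b{2d}.$$
The component $rbe_1$ of $\gamma_0$ has weight $2^{1-r}$. Therefore
$$W(\gamma,\gamma_0)\ge2^{-r}s/\sqrt d\qquad\text{whenever }\max_j\kappa_j\le(r-1)b. \tag{15}$$
In particular, this holds for $\gamma=\gamma_1$.

*Divergence.* We claim that
$$\mathrm{KL}(g_0\|g_1)\le C\min(s^{2r},s^2). \tag{16}$$
The component $j=0$ is uniform, so $g_1\ge2^{1-r}$. Convexity and the bound $\mathrm{KL}(f_\eta\|1)\le\kappa A(\kappa)\le\kappa^2/d$ show that the divergence is at most $r\log2+r^2s^2$. This settles the case $s\ge1$.

For $s\le1$, write $f_{t\sqrt de_1}=e^{tY}/M(t)$ with $Y=\sqrt d\,x_1$. By Lemma 3, $1\le M(t)\le e^{t^2/2}$ for all real $t$. So the $r$th derivative in $t$ of this density has $L^2(\omega)$ norm at most $C$ for $0\le t\le r$. Now $g_0-g_1$ is $2^{1-r}$ times an $r$th finite difference with step $s$. Hence
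$$\mathrm{KL}(g_0\|g_1)\le\int\frac{(g_0-g_1)^2}{g_1}\,d\omega\le Cs^{2r}.$$

**Part (a).** Put $\varepsilon^2=d\ell/n$ and $s=c_0\max(\varepsilon,\varepsilon^{1/r})$, which is at most $c_0\sqrt d$. By (16), $n\,\mathrm{KL}(g_0\|g_1)\le Cd\ell$. The positive part of a log-likelihood ratio has mean at most the divergence plus one. So, with probability at least $3/4$,
$$l_n(\gamma_1)\ge l_n(\gamma_0)-Cd\ell.$$

For a constant $C_1$ to be chosen, use the additive penalty with
$$\tilde p_n(\kappa)=-(C_1d\ell+\kappa)\,1\{\kappa>(r-1)b\}.$$
It is upper semicontinuous and eventually linear, so a maximizer exists. By (1), $H+\tilde p_n\le d$ on $[0,(r-1)b]$, and $H+\tilde p_n\le-C_1d\ell$ beyond that interval. It follows that $L_n\le C(1+C_1)\ell$.

On the event of Lemma 1, with $R=2n$, every $\gamma$ with $\max_j\kappa_j>(r-1)b$ satisfies
$$pl_n(\gamma)\le l_n(\gamma_0)+Cd\log n-C_1d\ell.$$
For large $C_1=C_1(p,K)$, this is less than $pl_n(\gamma_1)=l_n(\gamma_1)$ with probability at least $3/4-n^{-2}\ge1/2$. Then (15) applies to every maximizer, and $s/\sqrt d\ge c\,\mathcal R(n,d,\ell)$.

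**Part (b).** We use Le Cam's two-point bound. If the joint laws of the sample under two parameters have divergence at most $1/2$, then under one of them any estimator errs by half their distance with probability at least $1/4$.

By (15) and (16), the choice $s=cn^{-1/(2r)}$ gives the term $d^{-1/2}n^{-1/(4p-2)}$. For the other term, take the two components $\eta=0$ and $\eta=Kde_1$, and let the second have weight either $1/2$ or $1/2+c/\sqrt n$. The divergence of the samples is at most $Cc^2$. By (1), the distance is at least $cK/((1+K)\sqrt n)$. Use whichever pair gives the larger distance. ∎

### A.7 Proof of Corollary 1

Sufficiency follows from (3) and Theorem 1. If the condition fails, there are $c>0$ and a subsequence along which one of the following two cases holds. In each case we assume consistency and derive a contradiction.

**Case 1: $\log(1/\psi_n)\ge cn$.** Fix $0<\epsilon<\min\{1/4,\,c/16,\,K/(1+K)\}$. Let $\gamma_{0,n}$ have equal weights and mean vectors $k\epsilon e_1/p$ for $1\le k\le p$. By (1), it lies in $\Gamma_K$.

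Consistency forces a separate fitted mean to approach each of the $p$ true means. So eventually $\|\hat m_j\|\le2\epsilon$ for all $j$. By (1), $\hat\kappa_j\le4\epsilon d$, and hence $pl_n(\hat\gamma_n)\le4\epsilon nd$.

The mixture in (2) with $\kappa=d/\psi_n$ has penalized log-likelihood at least $cnd/4-d-\log n-1$. This is eventually larger, a contradiction.

**Case 2: $\psi_n\ge cn$.** Let the truth be the single component $Kde_1$. Its mean $m_0$ has norm at least $K/(1+K)$.

Let $J=\{j:\hat\kappa_j>0\}$. For $j\in J$, the first-order condition in $\eta_j$ is
$$\sum_i\tau_{ij}(X_i-\hat m_j)=\psi_n\hat\mu_j.$$
Taking norms and using (4) gives $\hat\pi_j\ge c/2$.

Consistency says that $\sum_j\hat\pi_j\|\hat m_j-m_0\|\to0$. So the total weight outside $J$ tends to zero, and $J$ is eventually nonempty. For $j\in J$, both $\|\hat m_j-m_0\|$ and $\|\hat\mu_j-e_1\|$ tend to zero.

Summing the first-order conditions over $J$ and dividing by $n$ gives $e_1^T(\bar X-m_0)\ge c-o(1)$. This contradicts $E\|\bar X-m_0\|^2\le1/n$. ∎
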